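# Minimax Rates in Generalized Semiparametric Regression for Longitudinal Data When Sampling Times Depend on Current Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the constant effects in a generalized semiparametric regression model can be estimated when the rate of visits is an unknown function of the current response, covariates and auxiliary markers. These variables are seen only at the visits, and the expected number of visits per subject is bounded. We assume that measurements are exact, that visits can occur close together, and that the first three moment densities of the sampling process have a product form. The paths are bounded and have known mean-square regularity $\alpha\in(0,1]$.

Suppose that at least one marker is present and that the sampling mechanism ranges over a class of infinitely smooth functions containing the constant and log-linear rates. Then the minimax rate is $n^{-\psi(\alpha)+o(1)}$, for an explicit exponent that changes form at $\alpha=1/4$ and $\alpha=1/2$. Paths of Brownian regularity give $n^{-5/12}$. For every $\alpha<1$ the root-$n$ rate is unattainable, even if the mechanism is known to be one of two. For $\alpha=1$, a correction based on second differences over triples of visits gives a root-$n$, asymptotically normal estimator, provided that the mechanism has sufficiently many derivatives.

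**Key Words:** Informative observation times; Inverse intensity weighting; Link function; Minimax lower bound; Multiscale estimation; Path regularity; Time-varying effects; Visiting not at random.

## 1 Introduction

Let $Y(t)$ be a response process on $[0,\tau]$, and let $X(t)$ and $Z(t)$ be covariate processes, with the first component of $X(t)$ equal to one. Each of $n$ independent subjects is observed at finitely many random visits. The generalized semiparametric regression model is

$$E\{Y(t)\mid X(t),Z(t)\}=\varphi\{\gamma^T(t)X(t)+\beta^TZ(t)\},\tag{1}$$

where $\varphi$ is a known inverse link, $\beta$ is a vector of constant effects and $\gamma(\cdot)$ is unspecified.

Lin and Ying (2001) treated the identity link by modelling the sampling rate. Sun and Wu (2005) dispensed with that model. Sun, Sun and Zhou (2013) obtained a root-$n$ estimator for a general link while leaving the dependence of the visits on covariates and on earlier visits unspecified. One assumption on the sampling remains essential in their work: given the current covariates, a visit at time $t$ must be independent of $Y(t)$. It fails when patients attend because they are unwell. This paper asks what it costs to let their unspecified sampling rate depend also on the current response and on other markers of health.

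Existing treatments of informative visits bring in further structure. Inverse intensity weighting requires the observed history to explain the visits (Lin, Scharfstein and Rosenheck, 2004; Bůžková and Lumley, 2007). Joint models link the two processes through random effects (Liang, Lu and Ying, 2009). Duffie and Glynn (2004) allow state-dependent sampling of a parametric Markov process. Sensitivity analyses fix the strength of the dependence on the current outcome (Gao et al., 2026).

Two lines of work are closer to ours. Shadow variable methods allow nonparametric self-censoring, and give root-$n$ inference under a range condition on a conditional expectation operator; see Li, Miao and Tchetgen Tchetgen (2023) and, for longitudinal data in discrete time, Díaz (2026). In spatial statistics, pairs of nearby points are known to reveal preferential sampling (Schlather, Ribeiro and Diggle, 2004). For Gaussian fields with log-Gaussian Cox sampling, Lu et al. (2025) express the bias of the mean as a cross-covariance at lag zero and estimate it by smoothing over pairs. We borrow the use of nearby pairs. None of these papers gives the optimal rate for the present problem.

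We show that this rate is governed by the mean-square regularity $\alpha$ of the paths, through the exponent

$$\psi(\alpha)=\begin{cases}\dfrac{2\alpha}{2\alpha+1},&0<\alpha\le 1/4,\\[2mm] \dfrac{\alpha(4\alpha+3)}{(2\alpha+1)(4\alpha+1)},&1/4\le\alpha\le 1/2,\\[2mm] \dfrac{8\alpha+1}{6(2\alpha+1)},&1/2\le\alpha\le1.\end{cases}\tag{2}$$

Its values at $\alpha=1/4$, $1/2$ and $1$ are $1/3$, $5/12$ and $1/2$.

There are three results, all under the sampling model (3) below and Condition A of the Appendix. First, we construct an estimator with rate $n^{-\psi(\alpha)+o(1)}$ over infinitely smooth sampling mechanisms. It needs no Gaussian, Markov or completeness assumption. Second, we prove that the exponent cannot be improved if visits may depend on a marker that is not a regressor. For $\alpha\le1/4$, dependence on the response alone suffices. Third, for $\alpha=1$ the estimator is root-$n$ consistent and asymptotically normal under finite smoothness of the mechanism.

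Section 2 describes the sampling model and the estimator. Section 3 states the upper bound, the lower bound and the limit distribution. Section 4 discusses their scope. The conditions and proofs are in the Appendix.

## 2 Multiscale weighted estimation approach

### 2.1 Preliminaries

Let $U(t)$ be a possibly empty vector of auxiliary markers, and put $V(t)=(X(t),Z(t),Y(t),U(t))\in\mathbb R^d$. Let $W$ be a possibly empty vector of time-constant components of $(X,Z)$, recorded at baseline. The visit times $t_j$ form a simple counting process $N$. For each subject we observe $W$ and the pairs $(t_j,V(t_j))$.

Fix $b\in(0,\tau/3)$. For $k=1,2,3$ and distinct times within distance $b$ of each other, we assume that the factorial moment densities of $N$ given the whole path $V$ are

$$E\{dN(t_1)\cdots dN(t_k)\mid V\}=r_k(t_1,\dots,t_k,W)\prod_{j=1}^k a\{t_j,V(t_j)\}\,dt_j,\qquad r_1\equiv1.\tag{3}$$

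The *sampling mechanism* $\omega=(a,r_2,r_3)$ is unknown and strictly positive.

A Cox process with intensity $a\{t,V(t)\}$ satisfies (3) with $r_2=r_3=1$. More generally, let opportunities for a visit follow a process with factorial moment densities $p_k(t_1,\dots,t_k,W)$, independently of $V$ given $W$. This process may depend on its own past and may stop at a dropout time. If each opportunity is taken independently with probability $\pi\{t,V(t)\}$, then (3) holds with $a=p_1\pi$ and $r_k=p_k/\prod_j p_1(t_j,W)$.

We assume that $\omega$ lies in a known class $\Omega$. Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of $\Omega$ in the supremum norm, with centres in $\Omega$. Choose $\varepsilon=\varepsilon_n$ such that, for some $c_0>0$,

$$n\varepsilon^2\ge\{1+H(\varepsilon)\}\log^7n,\qquad \varepsilon\le n^{-c_0},\tag{4}$$

and let $\Omega_n$ be a smallest $\varepsilon$-net. For functions with uniformly bounded derivatives up to order $s$, we have $H(\varepsilon)=O(\varepsilon^{-(d+2)/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). One can then take $\varepsilon\asymp(n^{-1}\log^7n)^{s/(2s+d+2)}$.

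Put $\ell=\varepsilon^{2/(2\alpha+1)}$ and $\rho=\ell^\alpha$, so that $\varepsilon=\rho\ell^{1/2}$. Define

$$(h,b_n)=\begin{cases}(\ell^{1/(4\alpha+1)},\ \ell^{1/(4\alpha+1)}),&\alpha\le1/2,\\ (\ell^{1/3},\ b),&1/2<\alpha<1,\\ (\ell^{3/4},\ b),&\alpha=1.\end{cases}$$

We use the kernels $K_x(y)=x^{-2}|y|I(|y|\le x)$ and $\Lambda_x(y)=x^{-1}(1-|y|/x)_+$, and the weights

$$\nu_2(t,s)=I(|t-s|\le b)+K_{b_n}(t-s),\qquad \nu_3(t_1,t_2,t_3)=\frac{I(t_1<t_2<t_3,\ h<t_3-t_1\le b_n)}{(t_3-t_1)^2}.$$

Let $g$ be a function of $k$ times, the values of $V$ at those times and $W$, which vanishes unless the times are within $b$ of each other. Write

$$M_k^\omega[g]=\sum\frac{g(t_{j_1},\dots,t_{j_k})}{r_k(t_{j_1},\dots,t_{j_k},W)\prod_l a\{t_{j_l},V(t_{j_l})\}},$$

where the sum is over ordered $k$-tuples of distinct visits of one subject.

### 2.2 Estimation procedures

Divide the subjects into three equal groups, discarding at most two subjects. Each step uses its own group, and $P_n$ denotes the average over that group.

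*Step 1: the sampling mechanism.* For a candidate $\omega\in\Omega_n$ and a rival $\omega'\in\Omega_n$, put

$$\delta=a'/a-1,\qquad \zeta_k=1-r_k/r_k',\qquad g(t,s)=\{1-\zeta_2(t,s)\}\frac{\delta(t)}{1+\delta(t)},$$

where $\delta(t)$ is evaluated at $(t,V(t))$. For $v\in\{\ell,2\ell,4\ell,\dots\}\cap[\ell,h]$ and $k=2,3$, define

$$\begin{aligned}T_v&=M_2^\omega[\Lambda_vg]-M_1^\omega\Big[\int_0^\tau\Lambda_v(g+\zeta_2)\,ds\Big]+\int_0^\tau\!\!\int_0^\tau\Lambda_v\zeta_2\,ds\,dt,\\ S_k&=M_k^\omega[\nu_k\zeta_k(1-\zeta_k)]-\int_{[0,\tau]^k}\nu_k\zeta_k(1-\zeta_k),\end{aligned}$$

with $\Lambda_v=\Lambda_v(t-s)$. These statistics are observable, since $g(t,s)$ does not involve $V(s)$. They have mean zero when $\omega$ is true.

For each such statistic $T$, let $\bar T$ be the sum of its terms with every integrand replaced by its absolute value and every sign made positive. Put $B_T=v^{-1}$, $h^{-1}$ and $h^{-2}$ for $T_v$, $S_2$ and $S_3$, respectively. Let $\hat\omega=(\hat a,\hat r_2,\hat r_3)$ minimize

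$$\max_{\omega'\in\Omega_n}\ \max_T\ \frac{|P_nT|}{(P_n\bar T^2)^{1/2}+\varepsilon B_T}\tag{5}$$

over $\omega\in\Omega_n$. Selection by pairwise comparisons follows the general idea of Birgé (2006). Comparing at all the scales $v$ makes the slowly varying part of the error in $\hat a$ smaller than the error as a whole.

*Step 2: initial regression estimates.* Write $\bar X=(X^T,Z^T)^T$ and $\vartheta(t)=(\gamma^T(t),\beta^T)^T$, and let

$$e(t)=E[\dot\varphi\{\vartheta^T(t)\bar X(t)\}\bar X(t)^{\otimes2}],$$

with blocks $e_{xx},e_{xz},e_{zx},e_{zz}$. Cut $[0,\tau]$ into $\lceil\tau/\ell\rceil$ equal bins. Let $\mathcal H[g]$ be the step function equal to $|I|^{-1}P_nM_1^{\hat\omega}[1_Ig]$ on the bin $I$.

With $\dot\Phi=\varphi$, let $\vartheta^*=(\gamma^*,\beta^*)$ minimize

$$P_nM_1^{\hat\omega}[\Phi(\vartheta^T\bar X)-Y\vartheta^T\bar X]$$

over step functions $\gamma$ on these bins and constants $\beta$, both bounded by the constant $L$ of Condition A. Put $e^*=\mathcal H[\dot\varphi(\vartheta^{*T}\bar X)\bar X^{\otimes2}]$. Truncate its eigenvalues to a compact subinterval of $(0,\infty)$ that contains those of $e(t)$ under Condition A.

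On $\mathcal I=[b/2,\tau-b/2]$, let $\tilde\vartheta=(\tilde\gamma,\tilde\beta)$ and $\tilde e$ be the moving averages of $\vartheta^*$ and $e^*$ over windows of half-width $\ell\log n$.

*Step 3: bias correction.* Fix a smooth function $w\ge0$, not identically zero, supported in $[b,\tau-b]$. Put $\tilde B=\tilde e_{zx}\tilde e_{xx}^{-1}$, $\tilde A=\int w(\tilde e_{zz}-\tilde B\tilde e_{xz})\,dt$ and

$$f(t)=w(t)\{Z(t)-\tilde B(t)X(t)\}\big[Y(t)-\varphi\{\tilde\vartheta^T(t)\bar X(t)\}\big].$$

For $t_1<t_2<t_3$ let

$$\Delta f=f(t_2)-\frac{(t_3-t_2)f(t_1)+(t_2-t_1)f(t_3)}{t_3-t_1}.$$

The corrected estimating function is

$$\Psi=2M_1^{\hat\omega}[f]-M_2^{\hat\omega}[K_{b_n}(t-s)f(s)]-2M_3^{\hat\omega}[\nu_3\Delta f],\tag{6}$$

and the updated estimate is $\tilde\beta+\tilde A^{-1}P_n\Psi$. The last term of (6) is absent when $\alpha\le1/2$.

### 2.3 Computational algorithm

Run Steps 1–3 three times, permuting the groups cyclically, and let $\hat\beta$ be the average of the three results. This is a one-step estimator (Bickel et al., 1993) with cross-fitting (Chernozhukov et al., 2018). Step 2 is a convex problem and Step 3 is explicit. Step 1 is a finite search, for which we claim no computational efficiency.

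## 3 Statistical inferences of the model

### 3.1 Asymptotic properties

Let $\mathcal P_\alpha$ be the set of laws of $(V,N)$ satisfying Condition A. Its main requirement, besides (1) and (3), is

$$E\int_0^{\tau-x}|V(t+x)-V(t)|^2\,dt\le Lx^{2\alpha},\qquad0<x<\tau.\tag{7}$$

Paths of uniformly bounded variation, as in Sun, Sun and Zhou (2013), satisfy (7) with $\alpha=1/2$. The case $\alpha=1$ corresponds to paths with a square integrable derivative.

**Theorem 1.** *Let $0<\alpha<1$ and assume (4). Uniformly over $\mathcal P_\alpha$,*

$$|\hat\beta-\beta|=O_p\big(\varepsilon_n^{2\psi(\alpha)}\log^2n\big).$$

The form of $\psi$ can be read from the proof. The error in $\hat a$ contributes a bias of order $\rho(\ell/v)^{1/4}v^\alpha$ at time scale $v\ge\ell$. This is largest at fine scales if $\alpha<1/4$ and at coarse scales if $\alpha>1/4$. Removing the scales above $h$ costs a standard error of $n^{-1/2}h^{-1/2}$ with pairs and $n^{-1/2}h^{\alpha-1}$ with triples. Triples are cheaper when $\alpha>1/2$, and their cost stays of order $n^{-1/2}$ when $\alpha=1$.

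### 3.2 Minimax lower bounds

The next theorem shows that these transitions belong to the problem and not only to the estimator. Let $U^{(1)}$ denote the first marker.

**Theorem 2.** *Let $L$ be sufficiently large and let $(1,1,1)\in\Omega$. In each of the following cases there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_\alpha}P(|\check\beta-\beta|\ge c\,d_n)\ge1/4,$$

*where the infimum is over all estimators.*

*(a) There is at least one marker, $(\exp U^{(1)},1,1)\in\Omega$, $0<\alpha\le1$ and $d_n=n^{-\psi(\alpha)}/\lambda_n$. Here $\lambda_n=(\log n)^{1/2}$ if $\alpha=1/2$, and $\lambda_n=1$ otherwise.*

*(b) Markers may be absent, $(\exp\{Y-\varphi(0)\},1,1)\in\Omega$, $0<\alpha<1/2$ and $d_n=n^{-2\alpha/(2\alpha+1)}$.*

**Corollary.** *Assume the conditions of Theorem 2(a) with $\alpha<1$, or those of Theorem 2(b) with $\alpha\le1/4$. If $H(\varepsilon)=O(\varepsilon^{-\eta})$ for every $\eta>0$, then the minimax rate for $\beta$ over $\mathcal P_\alpha$ is $n^{-\psi(\alpha)+o(1)}$. If $H(\varepsilon)$ is bounded by a power of $\log(1/\varepsilon)$, the rate is $n^{-\psi(\alpha)}$ up to powers of $\log n$.*

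Indeed, (4) holds with $\varepsilon_n=n^{-1/2+o(1)}$ in the first case, and with $n^{-1/2}$ times a power of $\log n$ in the second. The first case covers classes with a uniform bound on the derivatives of each order. The second covers compact, smoothly parametrized families.

### 3.3 Confidence intervals for differentiable paths

For $\alpha=1$, let $f_0$ and $A$ be $f$ and $\tilde A$ evaluated at the true $\vartheta$ and $e$. Let $\Psi_0$ be (6) evaluated at $f_0$ and the true mechanism, with $h=0$ and $b_n=b$.

**Theorem 3.** *Let $\alpha=1$ and assume (4) with $c_0>3/7$. Then $|\hat\beta-\beta|=O_p(n^{-1/2})$ uniformly over $\mathcal P_1$. For each $P\in\mathcal P_1$, the matrix $\Sigma=E\Psi_0^{\otimes2}$ is finite and*

$$n^{1/2}(\hat\beta-\beta)\xrightarrow{\mathcal D}N(0,A^{-1}\Sigma A^{-1}).$$

*The matrices $\tilde A$ and $\hat\Sigma=P_n\Psi^{\otimes2}$ from any of the three runs are consistent for $A$ and $\Sigma$.*

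The condition on $c_0$ holds for mechanisms with $s>3(d+2)$ uniformly bounded derivatives. If the $k$th limiting variance is positive, an asymptotic confidence interval of level $1-\eta$ is

$$\hat\beta^{(k)}\pm z_{\eta/2}\{n^{-1}(\tilde A^{-1}\hat\Sigma\tilde A^{-1})_{kk}\}^{1/2}.$$

## 4 Concluding remarks

Model (3) replaces conditional independence by other restrictions, and it does not contain every design allowed by Sun, Sun and Zhou (2013). It requires nearby visits to be possible. It does not cover measurement error, visits that alter the later path, or scheduling based on earlier measured responses.

The estimator uses $\alpha$, $L$ and $\Omega$. When $\Omega$ has only $s$ derivatives and $\alpha<1$, the exponent in Theorem 1 falls short of the lower bound by the factor $2s/(2s+d+2)$. The upper bound holds without markers, but we have not shown it to be sharp there when $1/4<\alpha<1$. Nor have we shown that the exponent $5/12$ is sharp over the smaller class of paths of bounded variation.

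## 5 Appendix

**Condition A.** The function $\varphi$ is twice continuously differentiable with $\dot\varphi>0$. The components of the members of $\Omega$ are uniformly bounded and bounded away from zero, and the functions $a$ are uniformly Lipschitz on $[0,\tau]\times\{|v|\le L\}$. The law of $(V,N)$ satisfies the following.

1. $V$ is jointly measurable, $|V(t)|\le L$, and (7) holds.
2. For every $t$, (1) holds with $|\beta|\le L$ and $|\gamma(t)|\le L$, and the smallest eigenvalue of $E\bar X(t)^{\otimes2}$ is at least $1/L$.
3. Equation (3) holds for some $\omega_0=(a_0,r_{02},r_{03})\in\Omega$. For every $k$, the $k$th factorial moment measure of $N$ given $V$ has a density bounded by $L^k$.

We write $\lesssim$ for inequality up to a constant that depends on neither $n$ nor $P$. We put $\|g\|^2=E\int|g|^2$ and $\|g\|_{\nu}^2=E\int\nu|g|^2$, integrating over all time arguments. Expectations involving estimated functions are over a new subject. We say that $g$ has *regularity $\alpha$* on an interval if $\|g(\cdot+x)-g\|\lesssim x^\alpha$, with both arguments restricted to that interval.

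**Lemma 1.** *For $\omega\in\Omega$ and $k\le3$,*

$$E\{M_k^\omega[g]\mid V\}=\int g\,\frac{r_{0k}}{r_k}\prod_j\frac{a_0}{a}(t_j),\qquad E\big(M_k^\omega[|g|]\big)^2\lesssim\|g\|^2.$$

*Also, $E[\{1+N(\tau)\}^6I\{N(\tau)>\log n\}]\lesssim n^{-10}$.*

**Proof of Lemma 1.** The first formula is (3). For the second, expand the square and group the terms by the visits that the two tuples share. A group involving $m\le2k$ distinct visits has expectation at most a constant times $L^mE\int_{[0,\tau]^m}|g(t_I)g(t_J)|$, where $t_I$ and $t_J$ are the two tuples. By the Cauchy–Schwarz inequality this is $\lesssim\|g\|^2$. The last statement follows from $E(1+x)^{N(\tau)}\le e^{xL\tau}$, which holds for every $x>0$. □

**Lemma 2.** *Let $\delta$ and $f$ be bounded, compactly supported functions on $\mathbb R$. Then $\int\nu_3\Delta f=0$ and*

$$2\int\nu_3\{\delta(t_1)+\delta(t_2)+\delta(t_3)\}\Delta f=\int\delta\,(K_h*f-K_{b_n}*f).\tag{8}$$

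*If a process $f$ has regularity $\alpha<1$ on $\mathbb R$, then $\|\nu_3\Delta f\|\lesssim h^{\alpha-1}$. If it has a square integrable derivative, then $\|\nu_3\Delta f\|\lesssim\|\dot f\|$, also for $h=0$.*

**Proof of Lemma 2.** Write $(t_1,t_2,t_3)=(t,t+yx,t+x)$ with $0<y<1$. The measure $\nu_3\,dt_1dt_2dt_3$ becomes $dt\,dy\,dx/x$ on $h<x\le b_n$. Since $\int\Delta f\,dt=0$, the first claim follows.

Let $c(x)=\int\delta(t)f(t+x)\,dt$. The integrals over $t$ of $\delta(t_j)\Delta f$, for $j=1,2,3$, are

$$\begin{gathered}c(yx)-(1-y)c(0)-yc(x),\\ c(0)-(1-y)c(-yx)-yc\{(1-y)x\},\\ c\{-(1-y)x\}-(1-y)c(-x)-yc(0).\end{gathered}$$

Put

$$F(x)=\int\delta\,(K_x*f)=x^{-2}\int_0^xz\{c(z)+c(-z)\}\,dz.$$

The sum of the three expressions, integrated over $y$, equals $F(x)-\{c(x)+c(-x)\}/2=-x\dot F(x)/2$. Integrating against $2\,dx/x$ gives (8).

Next,

$$\|\nu_3\Delta f\|^2=\int_h^{b_n}x^{-3}\int_0^1E\!\int|\Delta f|^2\,dt\,dy\,dx.$$

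Under regularity $\alpha$ the inner integral is $\lesssim x^{2\alpha}$, which gives the bound $h^{2\alpha-2}$. For the last claim, the Fourier multiplier of $\Delta$ has modulus at most $\min(2,\xi^2x^2)$, and $\int_0^\infty\min(4,\xi^4x^4)x^{-3}dx$ is a constant times $\xi^2$. Plancherel's theorem completes the proof. This last step is the classical square function argument for second differences (Stein, 1970). □

**Lemma 3.** *Put $\hat\delta=a_0/\hat a-1$, extended by zero outside $[0,\tau]$, and $\eta_k=r_{0k}/\hat r_k-1$. With probability tending to one uniformly over $\mathcal P_\alpha$,*

$$\|\hat\delta\|+\|\eta_2\|_{\nu_2}\lesssim\rho,\qquad\|\eta_3\|_{\nu_3}\lesssim\rho\log^{1/2}n+\varepsilon/h,$$

*and, for every scale $v$ in Step 1,*

$$E\iint\Lambda_v(t-s)\hat\delta(t)\hat\delta(s)\,ds\,dt\lesssim\rho^2(\ell/v)^{1/2}.\tag{9}$$

**Proof of Lemma 3.** There are $O(e^{2H(\varepsilon)}\log n)$ statistics $T$. On $\{N(\tau)\le\log n\}$ we have $|T|\le\bar T\lesssim B_T\log^3n$. By Lemma 1, this event holds for all subjects with probability tending to one. Truncating to it changes $ET$ by $O(B_Tn^{-10})$ and $E\bar T^2$ by $O(B_T^2n^{-10})$.

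Put $\sigma_T=(E\bar T^2)^{1/2}+\varepsilon B_T$. Apply Bernstein's inequality to the truncated $T$ and $\bar T^2$. By a union bound and (4), with probability tending to one, for all $T$,

$$|P_nT-ET|\lesssim\varepsilon\sigma_T,\qquad(P_n\bar T^2)^{1/2}+\varepsilon B_T\asymp\sigma_T.\tag{10}$$

Choose $\omega^\circ\in\Omega_n$ within $\varepsilon$ of $\omega_0$. Let $E^\circ T$ be the expectation computed from Lemma 1 with $\omega^\circ$ in place of $\omega_0$. Then $|ET-E^\circ T|\lesssim\varepsilon E\bar T\le\varepsilon\sigma_T$. For the candidate $\omega^\circ$ and any rival, $E^\circ T=0$. Hence (5) is $O(\varepsilon)$ at $\omega^\circ$, and therefore also at $\hat\omega$.

Now take the candidate $\hat\omega$ and the rival $\omega^\circ$. By (10), $|E^\circ T|\lesssim\varepsilon\sigma_T$. Under $E^\circ$, the three terms of $T_v$ have integrands $\Lambda_v$ times $\delta(t)\{1+\delta(s)\}$, $-\{\delta(t)+\zeta_2\}$ and $\zeta_2$. Treating $S_k$ in the same way, we obtain

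$$E^\circ T_v=E\iint\Lambda_v\,\delta(t)\delta(s),\qquad E^\circ S_k=\|\zeta_k\|_{\nu_k}^2+E\int\nu_k\zeta_k\Big[\prod_j\{1+\delta(t_j)\}-1\Big].$$

The one-dimensional marginals of $\nu_2$ are $O(1)$, and those of $\nu_3$ are $O(\log n)$. By Lemma 1, $\sigma_{S_2}\lesssim h^{-1/2}\|\zeta_2\|_{\nu_2}+\varepsilon/h$ and $\sigma_{S_3}\lesssim h^{-1}\|\zeta_3\|_{\nu_3}+\varepsilon/h^2$. Solving the resulting quadratic inequalities, and using $\varepsilon h^{-1/2}\le\rho$, gives

$$\|\zeta_2\|_{\nu_2}\lesssim\|\delta\|+\rho,\qquad\|\zeta_3\|_{\nu_3}\lesssim\|\delta\|\log^{1/2}n+\varepsilon/h.\tag{11}$$

Similarly, $\sigma_{T_v}\lesssim v^{-1/2}(\|\delta\|+\|\zeta_2\|_{\nu_2})+\varepsilon/v$. Therefore

$$E^\circ T_v\lesssim\rho(\ell/v)^{1/2}(\|\delta\|+\rho).\tag{12}$$

The process $\delta$ is a Lipschitz function of $(t,V(t))$, so it has regularity $\alpha$ on $[0,\tau]$. Also $\int_0^\tau\Lambda_\ell(t-s)\,ds\ge1/2$ for $t\in[0,\tau]$. Thus

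$$E^\circ T_\ell=E\iint_{[0,\tau]^2}\Lambda_\ell\big[\delta(t)^2-\tfrac12\{\delta(t)-\delta(s)\}^2\big]\ge\tfrac12\|\delta\|^2-O(\rho^2).$$

With (12) this gives $\|\delta\|\lesssim\rho$.

Finally, $|\hat\delta-\delta|\lesssim\varepsilon$ and $|\eta_k|\lesssim|\zeta_k|+\varepsilon$. The Fourier transform of $\Lambda_v$ lies in $[0,1]$, so the square root of the left side of (9) is a seminorm dominated by $\|\cdot\|$. Since $\varepsilon\le\rho(\ell/v)^{1/4}$, the lemma follows from (11) and (12). □

**Lemma 4.** *Uniformly over $\mathcal P_\alpha$, on the interval $\mathcal I$,*

$$\|\tilde\vartheta-\vartheta\|+\|\tilde e-e\|=O_p(\rho\log n),$$

*and $\tilde\vartheta$ and $\tilde e$ have regularity $\alpha$ with probability tending to one. If $\alpha=1$ and $P$ is fixed, their derivatives converge in probability in $L^2(\mathcal I)$ to those of $\vartheta$ and $e$.*

**Proof of Lemma 4.** The map $x\mapsto E[\bar X(t)\varphi\{x^T\bar X(t)\}]$ is strongly monotone on bounded sets. Using (1) at both $t$ and $s$,

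$$|\vartheta(t)-\vartheta(s)|\lesssim\Big|E\big(\bar X(t)[Y(t)-\varphi\{\vartheta^T(s)\bar X(t)\}]\big)\Big|\lesssim E|V(t)-V(s)|.$$

Hence $\vartheta$ and $e$ have regularity $\alpha$, and they differ from their bin averages by $O(\rho)$ in norm. Let $\vartheta^\circ$ be the bin average of $\vartheta$.

Condition on the first group and on the event in Lemma 3. For a bounded function $g(t,V(t))$, Lemma 1 shows that $\mathcal H[g]$ estimates the bin average of $Eg$ with integrated mean square error

$$O\{\|\hat\delta\|^2+(n\ell)^{-1}\}=O(\rho^2).\tag{13}$$

Since $n\ell\ge\log^7n$, Bernstein's inequality, with the truncation used above, applies simultaneously to all bins. With probability tending to one, $\mathcal H[1]$ is bounded and the eigenvalues of $\mathcal H[\bar X^{\otimes2}]$ are bounded away from zero.

On this event the criterion of Step 2 is strongly convex in the $L^2$ norm. Comparing its values at $\vartheta^*$ and $\vartheta^\circ$, and using (13), gives

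$$\|\vartheta^*-\vartheta^\circ\|\lesssim\big\|\mathcal H[\bar X\{Y-\varphi(\vartheta^{\circ T}\bar X)\}]\big\|=O_p(\rho).$$

Replacing $\vartheta^*$ by $\vartheta^\circ$ changes $e^*$ by $O_p(\rho)$, so (13) also gives $\|e^*-e\|=O_p(\rho)$. Truncation of eigenvalues is a projection onto a convex set containing $e(t)$, and does not increase this error.

Put $m=\ell\log n$. The moving average of $\vartheta$ has regularity $\alpha$ and lies within $O(m^\alpha)$ of $\vartheta$. The moving average of $\vartheta^*-\vartheta$ has norm $O_p(\rho)$, and its derivative has norm $O_p(\rho/m)$. Its increment at lag $x$ therefore has norm $O_p(\rho)\min(1,x/m)=o_p(1)x^\alpha$, uniformly in $x$. When $\alpha=1$, we have $\rho/m\to0$, and the moving average of $\dot\vartheta$ converges to $\dot\vartheta$ in $L^2$. The same arguments apply to $e$. □

The lower bound uses three stationary correlation functions.

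- $R_0(x)=(1+|x|)e^{-|x|}$, whose spectral density is proportional to $(1+\xi^2)^{-2}$.
- $R_1(x)=\int\dot g_0(y)\dot g_0(y+x)\,dy$, where $g_0\in C_c^\infty(0,1)$ and $\int\dot g_0^2=1$. It is supported in $[-1,1]$ and is the second derivative of a bounded function.
- $R_2$, whose spectral density is proportional to $(1+\xi^2)^{-\alpha-1/2}$. For $\alpha<1$, it satisfies $1-R_2(x)\lesssim|x|^{2\alpha}$.

In Lemma 5 and the proof of Theorem 2, $\ell$ and $h$ are free scale parameters.

**Lemma 5.** *Let $0<\alpha<1$, $0<\ell\le h\le1/2$, $\kappa=(\ell/h)^{1/4}$ and $R(x)=R_0(x/\ell)+\kappa^2R_1(x/h)$. Let $t_1,\dots,t_k$ be the points of a unit Poisson process on $[0,\tau]$. Define*

$$m_i=\sum_{j\ne i}R(t_i-t_j),\qquad \tilde m_i=\sum_{j\ne i}R_1\{(t_i-t_j)/h\},$$

*and the matrices $\Gamma_0=[R_0\{(t_i-t_j)/\ell\}]$ and $\Gamma_2=[R_2(t_i-t_j)]$. Then*

$$E(m^T\Gamma_0^{-1}m)\lesssim\ell,\qquad E(\tilde m^T\Gamma_2^{-1}\tilde m)\lesssim h\int_h^1x^{-2\alpha}dx.$$

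**Proof of Lemma 5.** Suppose that $\Gamma$ is a covariance matrix with spectral density $S$ and that $g(t_i)=y_i$ for all $i$. Fourier inversion and the Cauchy–Schwarz inequality give $y^T\Gamma^{-1}y\lesssim\int|\hat g|^2/S$. For $\Gamma_0$ this bound is of order $\ell^{-1}\int g^2+\ell^3\int\ddot g^2$. For $\Gamma_2$ it is of the order of the squared Sobolev norm $\|g\|_{H^{\alpha+1/2}}^2$. It therefore suffices to construct interpolants.

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. If a function $Q$ satisfies $|Q^{(j)}|\lesssim x^{-j}$ for $j\le2$, put

$$g_{Q,x}(t)=\Big[1-\prod_i\Big\{1-\chi\Big(\frac{t-t_i}{x}\Big)\Big\}\Big]\Big\{\sum_iQ(t-t_i)-Q(0)\Big\}.$$

This function equals $\sum_{j\ne i}Q(t_i-t_j)$ at $t_i$, and

$$\int|g_{Q,x}^{(j)}|^2\lesssim k^7x^{1-2j},\qquad j=0,1,2.\tag{14}$$

Given $k$, the points are independent and uniform, and $k$ has moments of all orders.

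Consider $m$. If all gaps exceed $2\ell$, the interpolant $\sum_im_i\chi\{(t-t_i)/\ell\}$ has cost $O(\sum_im_i^2)$, and

$$E\sum_im_i^2\lesssim\int R^2\lesssim\ell+\kappa^4h=2\ell.$$

Otherwise use $g_{R,\ell}$, of cost $O(k^7)$. This case has conditional probability $O(k^2\ell)$, which proves the first bound.

For $\tilde m$, call a pair close if its distance is at most $2h$. If there is no close pair, then $\tilde m=0$.

Suppose that there is exactly one, say $(t_1,t_2)$. Then $\tilde m_1=\tilde m_2$ and the other entries vanish, and we may assume $|t_1-t_2|\le h$. Let $x\ge2h$ be the distance from $t_1$ to the remaining points, capped at one. The interpolant $\tilde m_1\chi\{(t-t_1)/x\}$ has cost $O(x^{-2\alpha})$. Summing over the choices of the pair and of a third point bounds the expected cost by $O\{h(1+\int_{2h}^1x^{-2\alpha}dx)\}$.

Two or more close pairs occur with conditional probability $O(k^4h^2)$. In that case use $g_{R_1(\cdot/h),h}$. By (14) and interpolation between $L^2$ and $H^2$, its cost is $O(k^7h^{-2\alpha})$. Both $h$ and $h^{2-2\alpha}$ are $O(h\int_h^1x^{-2\alpha}dx)$, which proves the second bound. □

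**Proof of Theorem 1.** It suffices to consider one run. Condition on the first two groups and work on the events in Lemmas 3 and 4. The process $f$, extended by zero, is bounded and has regularity $\alpha$ on $\mathbb R$. By (1), a Taylor expansion and the identity $\tilde e_{zx}-\tilde B\tilde e_{xx}=0$,

$$E\int f\,dt=\tilde A(\beta-\tilde\beta)+O_p(\rho^2\log^2n).\tag{15}$$

Since $W$ is part of $\bar X(t)$, the process $\bar f(t)=E\{f(t)\mid W\}$ satisfies $\|\bar f\|=O_p(\rho\log n)$.

By Lemma 1, $E(\Psi\mid V)$ is obtained from (6) by replacing each $M_k^{\hat\omega}$ with integration against $(1+\eta_k)\prod_j\{1+\hat\delta(t_j)\}$, where $\eta_1=0$. Because $f$ is supported in $[b,\tau-b]$, these integrals may be taken over $\mathbb R^k$.

Expand the products. By Lemma 2, the terms free of $\hat\delta$ and $\eta_k$ sum to $\int f$. The terms with one factor $\hat\delta$ and no $\eta_k$ sum to

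$$2\int\hat\delta f-\int\hat\delta(f+K_{b_n}*f)-\int\hat\delta(K_h*f-K_{b_n}*f)=\int\hat\delta(f-K_h*f).$$

In the terms containing $\eta_k$ alone, $f$ may be replaced by $\bar f$ under the expectation. Every other term contains at least two error factors, and all its remaining factors are bounded. The Cauchy–Schwarz inequality, the bounds on the marginals of $\nu_k$ and Lemma 3 give

$$E\Psi=E\int f+E\int\hat\delta(f-K_h*f)+O_p\Big[\Big\{\rho^2+\frac{\varepsilon\rho}{h}I(\alpha>1/2)\Big\}\log^2n\Big].\tag{16}$$

To bound the middle term, let $\Pi_v$ be the projection onto the frequencies $|\xi|\le1/v$. The Fourier transform of $\Lambda_v$ is nonnegative and is bounded away from zero on this band. By (9),

$$\|\Pi_v\hat\delta\|\lesssim\rho(\ell/v)^{1/4}.$$

The average of $|e^{ix\xi}-1|^2$ over $0<x<v$ is bounded away from zero for $|\xi|>1/v$. Hence $\|(1-\Pi_v)f\|\lesssim v^\alpha$, and the same bound holds for $f-K_h*f$. Also $\|f-K_h*f\|\lesssim h^\alpha$.

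Split the frequency axis at the points $\pm1/v$, where $v$ runs through the scales of Step 1. The largest scale exceeds $h/2$. Applying the Cauchy–Schwarz inequality on each band gives

$$\Big|E\int\hat\delta(f-K_h*f)\Big|\lesssim\rho^2+\sum_v\rho(\ell/v)^{1/4}v^\alpha\lesssim(\rho^2+\rho\ell^{1/4}h^{\alpha-1/4})\log n.\tag{17}$$

By Lemmas 1 and 2, the conditional standard deviation of $P_n\Psi$ is $O(\varepsilon h^{-1/2})$ if $\alpha\le1/2$, and $O(\varepsilon h^{\alpha-1})$ if $1/2<\alpha<1$. For $\alpha\le1/2$,

$$\varepsilon h^{-1/2}=\rho\ell^{1/4}h^{\alpha-1/4}=\ell^{\alpha(4\alpha+3)/(4\alpha+1)}.$$

This is at most $\rho^2$ when $\alpha\le1/4$, and at least $\rho^2$ when $\alpha\ge1/4$. For $1/2<\alpha<1$,

$$\varepsilon h^{\alpha-1}=\rho\ell^{1/4}h^{\alpha-1/4}=\ell^{(8\alpha+1)/6},$$

which dominates both $\rho^2$ and $\varepsilon\rho/h$. In every case the largest term is $\ell^{(2\alpha+1)\psi(\alpha)}=\varepsilon^{2\psi(\alpha)}$. Since $\tilde A^{-1}$ is bounded, (15)–(17) prove the theorem. □

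**Proof of Theorem 2.** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Write $D^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. If the observed laws of one subject satisfy $D^2\le1/(4n)$, their $n$-fold products are within total variation distance $1/2$. Under one of them, any estimator then errs by at least half the distance between the two values of $\beta$, with probability at least $1/4$. The second law below is a truncated log-Gaussian Cox model of the kind used by Diggle, Menezes and Su (2010).

*Construction for (a) with $\alpha<1$.* Put $\ell=n^{-1/(2\alpha+1)}$. Take $h=\ell$, $\ell^{1/(4\alpha+1)}$ or $\ell^{1/3}$ according as $\alpha\le1/4$, $1/4<\alpha\le1/2$ or $\alpha>1/2$. Put $\kappa=(\ell/h)^{1/4}$ and $\theta=c_1\ell^\alpha/\lambda_n$, with $c_1\in(0,1]$ to be chosen. Direct substitution gives

$$\kappa^2h^2\le\ell,\qquad\kappa^2h^{2\alpha+1}\int_h^1x^{-2\alpha}dx\lesssim\lambda_n^2\ell,\qquad\theta\kappa h^\alpha=c_1n^{-\psi(\alpha)}/\lambda_n.\tag{18}$$

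Let $\Xi_0,\Xi_1,\Xi_2$ be independent centred Gaussian processes with covariances $R_0(\cdot/\ell)$, $R_1(\cdot/h)$ and $R_2$. Put $\sigma^2=\theta^2R(0)$. Define two laws $\mu_0$ and $\mu_1$ of a pair $(F,G)$ by

$$\begin{aligned}\mu_0:\quad&F=\theta(\Xi_0+\kappa\Xi_1)+\sigma^2/2,&&G=\Xi_2+h^\alpha\Xi_1,\\ \mu_1:\quad&F=\theta(\Xi_0+\kappa\Xi_1)-\sigma^2/2,&&G=\Xi_2+h^\alpha\Xi_1-\theta\kappa h^\alpha.\end{aligned}$$

Let $\bar F$ be $F$ truncated to $[-1,1]$.

All covariates are time-constant, mutually independent and independent of $(F,G)$. The component $Z^{(1)}$ is Bernoulli$(1/2)$, and the others, apart from the intercept, are symmetric signs. Set

$$U^{(1)}=Z^{(1)}\bar F,\qquad Y=\varphi(0)+Z^{(1)}\tanh G,$$

and set any other markers to zero. Under $P_0$, use $\mu_0$ and unit Poisson visits. Under $P_1$, use $\mu_1$ and Cox visits with intensity $\exp U^{(1)}(t)$.

At lag $x$, the mean square increments of $F$ and $G$ are of order at most $\ell^{2\alpha}\min(1,x^2/\ell^2)$ and $x^{2\alpha}+h^{2\alpha}\min(1,x^2/h^2)$. Hence (7) holds. By stationarity, (1) holds with $\gamma=0$ and with all components of $\beta$ but the first equal to zero. Thus both laws belong to $\mathcal P_\alpha$ for large $L$. We have $\beta=0$ under $P_0$ and $|\beta|\asymp\theta\kappa h^\alpha$ under $P_1$. By (18), it remains to bound $D^2$.

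*Distance between the observed laws.* Only subjects with $Z^{(1)}=1$ contribute. We may reveal $(F,G)$ at their visits $t_1,\dots,t_k$; call the resulting laws $Q_0$ and $Q_1$.

Let $\mathcal E=\{\sup_t|F(t)|\le1\}$. The inequality

$$\sup_t F^{2j}\le\int_0^\tau(F^{2j}/\tau+2j|F|^{2j-1}|\dot F|)\,dt$$

gives $E\sup_t F^{2j}=O(\theta^{2j}/\ell)$ for every $j$. So $\mathcal E^c$ has probability smaller than any power of $1/n$.

Relative to the product of $\mu_1$ and the unit Poisson law, the joint law of the path and the visits under $P_1$ has density

$$\mathcal L=\exp\Big\{\sum_j\bar F(t_j)+\tau-\int_0^\tau e^{\bar F}dt\Big\}.$$

Let $\tilde Q$ be the finite measure on the observations induced instead by $\tilde{\mathcal L}=\exp\{\sum_jF(t_j)\}I(k\le\log n)$. On $\mathcal E\cap\{k\le\log n\}$,

$$(\mathcal L^{1/2}-\tilde{\mathcal L}^{1/2})^2\lesssim e^k\Big(\int_0^\tau e^Fdt-\tau\Big)^2.$$

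The complement contributes $o(1/n)$ to the expectation, because $\mathcal L\le e^{k+\tau}$ and $E\tilde{\mathcal L}^2\le\exp(2\sigma^2\log^2n)=O(1)$.

Under $\mu_1$, $Ee^{F(t)}=1$. Also $\iint_{[0,\tau]^2}R_1\{(t-s)/h\}\,ds\,dt=O(h^2)$, since $R_1$ is the second derivative of a bounded function. Hence

$$\operatorname{Var}\int_0^\tau e^Fdt=\iint_{[0,\tau]^2}\{e^{\theta^2R(t-s)}-1\}\,ds\,dt\lesssim\theta^2(\ell+\kappa^2h^2)+\theta^4\int R^2\lesssim\theta^2\ell.$$

Passing to the observations cannot increase $D$, so

$$D^2(Q_1,\tilde Q)\lesssim\theta^2\ell+o(1/n).\tag{19}$$

Now fix visit times with $k\le\log n$, and put $s=\theta^2\sum_{i<j}R(t_i-t_j)$. By Gaussian exponential tilting, $\tilde Q$ gives the values of $(F,G)$ at these times the measure $e^s$ times a normal law. This normal law has the same covariance as under $Q_0$. The means of $\mu_1$ cancel the tilt that each visit exerts on its own values. The mean therefore differs from that under $Q_0$ by $(\theta^2m,\ \theta\kappa h^\alpha\tilde m)$, in the notation of Lemma 5.

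The common covariance dominates $\operatorname{diag}(\theta^2\Gamma_0,\Gamma_2)$. For normal laws with a common covariance, $D^2$ is at most a quarter of the squared Mahalanobis distance. Moreover, $|s|\le1$ for large $n$, and $Es^2\lesssim\theta^4\ell$. Lemma 5 and (18) give

$$\begin{aligned}D^2(\tilde Q,Q_0)&\lesssim Es^2+\theta^2E(m^T\Gamma_0^{-1}m)+\theta^2\kappa^2h^{2\alpha}E(\tilde m^T\Gamma_2^{-1}\tilde m)+P_0(k>\log n)\\&\lesssim\theta^2\lambda_n^2\ell+o(1/n).\end{aligned}\tag{20}$$

Since $\theta^2\lambda_n^2\ell=c_1^2/n$, (19) and (20) give $D^2(Q_0,Q_1)\le1/(4n)$ for small $c_1$ and large $n$.

*The remaining cases.* For (a) with $\alpha=1$, use unit Poisson visits and zero markers under both laws. Let $G$ be time-constant, with law $N(0,1)$ or $N(c_1n^{-1/2},1)$. Then $D^2\le c_1^2/(4n)$, and the two values of $\beta$ differ by order $n^{-1/2}$.

For (b), use the Gaussian construction with $h=\ell$, zero markers and $Y=\varphi(0)+Z^{(1)}\bar F$. Under $P_1$ take the intensity $\exp\{Y-\varphi(0)\}$. The first two bounds in (18) still hold, and so do (19) and (20). The two values of $E\bar F(t)$ are $\pm\sigma^2/2+o(1/n)$. The values of $\beta$ therefore differ by order $\theta^2\asymp n^{-2\alpha/(2\alpha+1)}$. □

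**Proof of Theorem 3.** For $\alpha=1$, (7) says that the difference quotients of $V$ are bounded in $L^2(dt\times P)$. Up to null sets, $V$ thus has absolutely continuous paths with $\|\dot V\|^2\le L$. By Lemma 4, $\|\dot f\|\lesssim1$ with probability tending to one. Lemmas 1 and 2 then give $E|\Psi|^2\lesssim1$, and likewise $E|\Psi_0|^2<\infty$. Letting $h\downarrow0$ in Lemma 2 shows that $E\Psi_0=E\int f_0=0$.

Equations (15) and (16) remain valid for $\alpha=1$, and the middle term of (16) is $O(\rho h)$. Here $\rho h=\varepsilon\rho/h=\varepsilon^{7/6}$ and $\rho^2=\varepsilon^{4/3}$. Since $c_0>3/7$, each run satisfies, uniformly over $\mathcal P_1$,

$$\tilde\beta+\tilde A^{-1}P_n\Psi-\beta=\tilde A^{-1}(P_n\Psi-E\Psi)+o_p(n^{-1/2}).\tag{21}$$

This proves the uniform rate.

Now fix $P$. By Lemma 4, $\tilde\vartheta$ and $\tilde e$ converge uniformly on $\mathcal I$, and their derivatives converge in $L^2$. The chain rule gives $\|f-f_0\|+\|\dot f-\dot f_0\|=o_p(1)$. By Lemmas 1 and 2, replacing $f$ by $f_0$ changes $\Psi$ by $o_p(1)$ in $L^2(P)$.

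After this replacement, each integrand of $\Psi-\Psi_0$ is a fixed square integrable function times a bounded factor. That factor tends to zero in measure, in probability, by Lemma 3 and because $h\to0$. Lemma 1 and dominated convergence give $E|\Psi-\Psi_0|^2=o_p(1)$.

By Chebyshev's inequality, $P_n\Psi-E\Psi=P_n\Psi_0+o_p(n^{-1/2})$. Since $\tilde A\to A$ in probability, averaging (21) over the three runs yields

$$n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^nA^{-1}\Psi_{0i}+o_p(1).$$

The central limit theorem gives the limit law. Finally, $P_n|\Psi-\Psi_0|^2=o_p(1)$ by Markov's inequality, so $\hat\Sigma\to\Sigma$ in probability by the law of large numbers. □

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, Baltimore.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**, 273–325.

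Bůžková, P. and Lumley, T. (2007). Longitudinal data analysis for generalized linear models with follow-up dependent on outcome-related variables. *Canadian Journal of Statistics*, **35**, 485–500.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, **21**, C1–C68.

Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Diggle, P. J., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. *Journal of the Royal Statistical Society, Series C*, **59**, 191–232.

Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica*, **72**, 1773–1808.

Gao, Y., Yang, S., Varadhan, R., Redd, A., Apter, A. J. and Scharfstein, D. O. (2026). Sensitivity analysis for trials with irregular and informative assessment times: marginal mean models and sensitivity parameter selection. arXiv:2610.25454.

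Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B*, **85**, 913–935.

Liang, Y., Lu, W. and Ying, Z. (2009). Joint modeling and analysis of longitudinal data with informative observation times. *Biometrics*, **65**, 377–384.

Lin, D. Y. and Ying, Z. (2001). Semiparametric and nonparametric regression analysis of longitudinal data. *Journal of the American Statistical Association*, **96**, 103–113.

Lin, H., Scharfstein, D. O. and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Journal of the Royal Statistical Society, Series B*, **66**, 791–813.

Lu, C., Xu, G., Yang, J. and Guan, Y. (2025). On ignorability of preferential sampling in geostatistics. arXiv:2511.03158.

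Schlather, M., Ribeiro, P. J. and Diggle, P. J. (2004). Detecting dependence between marks and locations of marked point processes. *Journal of the Royal Statistical Society, Series B*, **66**, 79–93.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton.

Sun, Y., Sun, L. and Zhou, J. (2013). Profile local linear estimation of generalized semiparametric regression model for longitudinal data. *Lifetime Data Analysis*, **19**, 317–349.

Sun, Y. and Wu, H. (2005). Semiparametric time-varying coefficients regression model for longitudinal data. *Scandinavian Journal of Statistics*, **32**, 21–47.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
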